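# Weight-Sharing Equilibria Generalize: Oracle Inequalities for Feature Map Selection Without Retraining

Claude

*Autonomous unpublished manuscript*

**Abstract**

Statistical guarantees for bilevel neural architecture search (NAS) compare configurations after each has been trained on its own. Weight-sharing compares them under one set of weights, so it can come to rest at any configuration that wins validation under its own weights. We ask how bad such an equilibrium can be. For ridge regression over gated feature maps, we prove that *every* equilibrium competes with the best bounded-norm combination of the maps at rate $n^{-1/2}$, up to logarithms, with no tuning of the regularization parameter. This holds for Gaussian features of any dimension and covariance, even when training nearly interpolates. It also holds for arbitrary features when the training and validation sets share their inputs. The argument extends to no-regret sequences, giving a global risk guarantee for a first-order search method. Finally, we show that the exponent $1/2$ is tight, that single-level optimization can be inconsistent in both settings, and that no distribution-free i.i.d. version of the result exists.

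## 1. Introduction

Weight-sharing makes architecture search affordable by scoring many configurations with the same parameters (Pham et al., 2018; Liu et al., 2019). Khodak et al. (2020) proposed studying it through *feature map selection* and made two observations there. Experimentally, shared weights rank feature maps well. Theoretically, a solution of the bilevel training–validation problem has nearly the excess risk of the best map. These observations concern different procedures, because the theorem gives every configuration its own weights.

We ask whether a guarantee of this kind survives when the weights are shared. There is reason to doubt it: shared weights favor the configuration they were trained for, so a poor configuration might defeat all challengers. We show that for a natural search space this advantage is worth only $\tilde O(n^{-1/2})$ in risk, under conditions that cannot simply be dropped.

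### 1.1 Background

Let $\mathcal L_T(w,\theta)$ be the regularized training objective and $\ell_V(w,\theta)$ the validation loss of weights $w$ under configuration $\theta\in\Theta$. Write $w_\theta=\arg\min_w\mathcal L_T(w,\theta)$. The bilevel problem asks for

$$\theta\in\arg\min_{\theta'\in\Theta}\ \ell_V(w_{\theta'},\theta').\tag{1}$$

Once a weight-sharing method has concentrated on $\theta$, the only weights it has are $w_\theta$. The condition it can check is

$$\theta\in\arg\min_{\theta'\in\Theta}\ \ell_V(w_{\theta},\theta').\tag{2}$$

This is a Nash equilibrium between the weights and the architecture. First-order DARTS (Liu et al., 2019), which differentiates $\ell_V$ with the weights held fixed, seeks its local version. A solution of (2) need not even be a stationary point of (1).

### 1.2 Limitations and Questions

The closest guarantees are for (1). Khodak et al. (2020) bound its excess risk through the *version entropy*, a covering number of the trained models. Oymak et al. (2021) treat continuous search spaces, including mixtures of feature maps, assuming a near-global minimizer of the outer problem. Bao et al. (2021) prove stability bounds for unrolled differentiation, and El Khoury et al. (2026) analyze inexact hypergradient methods for least squares. Work on truncated hypergradients mostly studies or reduces their bias (Zhang et al., 2021; Vicol et al., 2022). The convergence results of Li et al. (2021) concern stationarity of a single-level objective.

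We know of no earlier excess risk bound for the solutions of (2). Our bounds cover all of them and require no optimality for (1). The rate is familiar, since a tuned group lasso attains it with better dependence on the number of maps (Kakade et al., 2012). What is new is that weight-sharing attains it, untuned, wherever it comes to rest.

## 2. Gated Feature Maps: A Setting for Studying Equilibria

Fix base maps $\psi_j:\mathcal X\to\mathbb R^{d_j}$ for $j=1,\dots,K$. As in multiple kernel learning (Lanckriet et al., 2004), the configurations and their feature maps are

$$\Theta=\Big\{\theta\in\mathbb R_{\ge0}^K:\sum_j\theta_j\le1\Big\},\qquad \phi_\theta=\big(\sqrt{\theta_1}\,\psi_1,\dots,\sqrt{\theta_K}\,\psi_K\big).$$

All $2^K$ subsets of the maps occur as supports. The unused mass $1-\sum_j\theta_j$ plays the role of the zero operation in NAS. We take $|T|=|V|=n$, a parameter $\lambda>0$, and

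$$\mathcal L_T(w,\theta)=\lambda\|w\|^2+\sum_{(x,y)\in T}(y-\langle w,\phi_\theta(x)\rangle)^2,\qquad \ell_V(w,\theta)=\frac1n\sum_{(x,y)\in V}(y-\langle w,\phi_\theta(x)\rangle)^2 .$$

Let $\Psi_j,\Psi_j'$ be the matrices of $\psi_j$ on $T$ and $V$, and let $y,y'$ be the label vectors. Put

$$G_\theta=\sum_j\theta_j\Psi_j\Psi_j^\top,\qquad \alpha=(G_\theta+\lambda I)^{-1}y,\qquad u_j=\Psi_j^\top\alpha .$$

Then $w_\theta=(\sqrt{\theta_j}\,u_j)_j$, and the trained predictor is $f_\theta=\sum_j\theta_j\langle u_j,\psi_j\rangle$. Define

$$a_j=\frac1n\Psi_j'^\top\big(y'-f_\theta(V)\big),\qquad g_j(\theta)=\langle a_j,u_j\rangle .$$

For $\theta_j>0$ we have $g_j=-\partial\ell_V/\partial\theta_j$ with the weights frozen at $w_\theta$. The formula extends this continuously to $\theta_j=0$.

**Definition 2.1** *A sequence $\theta^1,\dots,\theta^N\in\Theta$ has* **regret** *at most $\rho\ge0$ if $\frac1N\sum_i\langle g(\theta^i),s-\theta^i\rangle\le\rho$ for all $s\in\Theta$. An* **equilibrium** *is a single configuration with regret $0$.*

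Equilibria exist, by Brouwer's theorem applied to the projection of $\theta+g(\theta)$ onto $\Theta$. They also solve (2). Indeed, at an equilibrium $g_j$ takes a common value $\nu\ge0$ on the support of $\theta$, and $\nu=0$ unless $\sum_j\theta_j=1$. Convexity in $\sqrt{\theta'}$ then gives

$$\ell_V(w_\theta,\theta')-\ell_V(w_\theta,\theta)\ge2\nu\sum_j\Big(\theta_j-\sqrt{\theta_j\theta_j'}\Big)\ge0 .$$

Conversely, any solution of (2) with positive gates is an equilibrium. By continuity of $g$, so is any limit of solutions obtained under a vanishing positive floor on the gates. The definition therefore discards only solutions sustained by exactly zero weights, such as the trivial solution $\theta=0$, $w=0$.

Algorithm 1 is a first-order search method for this space. Exponentiated-gradient updates were introduced to NAS by Li et al. (2021).

> **Algorithm 1:** Gate selection with shared weights.
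>
> **Input:** sets $T,V$, maps $\psi_1,\dots,\psi_K$, parameter $\lambda$, step size $\eta$, number of rounds $N$
>
> Initialize $\pi_0=\dots=\pi_K=1$.
>
> **for** $i=1,\dots,N$ **do**
> - set $\theta^i_j=\pi_j/(\pi_0+\dots+\pi_K)$ for $j\ge1$, and fit $w_{\theta^i}$ on $T$
> - set $\pi_j\leftarrow\pi_j\exp(\eta\, g_j(\theta^i))$ for $j\ge1$
>
> **Result:** the predictor $\frac1N\sum_i f_{\theta^i}$.

## 3. Generalization Guarantees for Weight-Sharing

We compete with predictors $h_v=\sum_j\langle v_j,\psi_j\rangle$ of size $B=\sum_j\|v_j\|$. Taking one nonzero block corresponds to selecting a single map. Our results rest on the following deterministic inequality, in which $\|\cdot\|_V^2$ is the mean square over $V$ and $0/0=0$.

**Lemma 3.1** *For any data, any $\theta,s\in\Theta$, any $v$ and any $t>0$, let $\Delta_j=\|a_j-u_j/t\|$. Then*

$$\ell_V(f_\theta)-\ell_V(h_v)+\|f_\theta-h_v\|_V^2\ \le\ 2\langle g(\theta),s-\theta\rangle+\sum_j\Big(\frac{\|v_j\|^2}{s_jt}+s_jt\,\Delta_j^2\Big).$$

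Up to scale and sign, $u_j$ and $a_j$ are the training and validation gradients for block $j$. An unconstrained gate stops growing only when these are no longer positively correlated. If they are also close to each other, the validation gradient must be small, and convexity in the *weights* does the rest.

Gradient agreement has been used as a training signal before (Jenni and Favaro, 2018). Learning a magnitude separately from a direction underlies parameter-free online learning (Cutkosky and Orabona, 2018). Our use of one inequality for both equilibria and no-regret sequences follows the smoothness arguments of Roughgarden (2015).

### 3.1 Excess Risk of Every Equilibrium

It remains to bound $\Delta_j$. This is delicate because other maps may memorize $T$, which makes the training gradient far smaller than the population gradient. We show that for Gaussian features a single scalar $t$ corrects the discrepancy in every block. Write $\ell_{\mathcal D}$ for the population squared loss.

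**Assumption 3.1** *The examples are i.i.d., and $(\psi_1(x),\dots,\psi_K(x),y)$ is centered and jointly Gaussian. Moreover $\mathbb E\|\psi_j\|^2\le1$, $\mathbb Ey^2\le1$, and $\operatorname{Var}(y\mid\psi_1,\dots,\psi_K)\ge\sigma^2>0$.*

The dimensions, the spectra and the correlations between maps are otherwise unrestricted.

**Theorem 3.1** *Under Assumption 3.1 there are $c,C>0$, depending only on $\sigma$, with the following property. Fix $v$, $\lambda\in(0,n]$ and $\delta\in(0,1)$, and suppose that*

$$D:=K\log(n+1/\lambda)+\log(2/\delta)\le cn .$$

*Then w.p. $1-\delta$ both of the following hold.*

*(a) Every equilibrium $\theta$ satisfies*

$$\ell_{\mathcal D}(f_\theta)\le\ell_{\mathcal D}(h_v)+C\Big((1+B)\sqrt{\frac Dn}+\frac{\lambda B^2}n\Big).$$

*(b) If $\lambda\ge1/2$, then for every sequence with regret at most $\rho$, the average $\frac1N\sum_i\ell_{\mathcal D}(f_{\theta^i})$ satisfies the same bound plus $C\rho$.*

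For bounded $B$, part (a) gives excess risk $O(\sqrt{K\log n/n})$ for *any* $\lambda$ between an inverse polynomial in $n$ and $\sqrt n$. Corollary 3.1 of Khodak et al. (2020), which concerns Lipschitz losses, reaches $n^{-1/2}$ by solving (1) with a suitably chosen $\lambda$. They also point out that weight-sharing leaves $\lambda$ untuned. Theorem 3.1 shows that the gates compensate for this.

If the inputs are repeated, we need neither Gaussianity nor normalization.

**Assumption 3.2** *$T$ and $V$ have the same fixed inputs $x_1,\dots,x_n$. The labels are $y=\mu+\xi$ and $y'=\mu+\xi'$, where $\mu\in\mathbb R^n$ is arbitrary and the $2n$ noise variables are independent, centered and $\sigma$-sub-Gaussian.*

Here we identify a predictor with its vector of values. We write $\mathcal E(f)=\|f-\mu\|^2/n$ and $\tau_j^2=\frac1n\sum_i\|\psi_j(x_i)\|^2$.

**Theorem 3.2** *Under Assumption 3.2, fix $v$, $\lambda>0$ and $\delta\in(0,1)$. For an absolute constant $C$, w.p. $1-\delta$ every sequence with regret at most $\rho$ satisfies*

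$$\frac1N\sum_i\mathcal E(f_{\theta^i})\le\mathcal E(h_v)+C\sigma\sqrt{\frac{\log(2/\delta)}n}\sum_j\tau_j\|v_j\|+\frac{\lambda B^2}n+C\sigma^2\,\frac{K\log(2n)+\log(2/\delta)}n+2\rho .$$

*In particular, every equilibrium satisfies this bound with $\rho=0$.*

Maps that the comparator does not use enter only through their number. Their scale and dimension are irrelevant.

**Corollary 3.1** *Let $r=\max_j\|\Psi_j'\Psi_j^\top\|\,\|y\|/\lambda$ and $\Gamma=r(\|y'\|+r)/n$. With $\eta=\Gamma^{-1}\sqrt{2\log(K+1)/N}$, the output of Algorithm 1 satisfies the bounds of Theorems 3.1(b) and 3.2 with $\rho=\Gamma\sqrt{2\log(K+1)/N}$. In the setting of Theorem 3.1(b), $N=n^5$ rounds give $\rho=O(\sqrt{D/n})$.*

We have not optimized the number of rounds. The guarantee is global, although (1) is nonconvex and Algorithm 1 never computes its gradient.

### 3.2 Separations

The *single-level* method minimizes $\mathcal L_{T\cup V}(w,\theta)$ jointly in $w$ and $\theta$. The next result compares equilibria with this method and with (1). Limits are taken as $n\to\infty$.

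**Proposition 3.1**

*(a) Single-level optimization can be inconsistent. There are instances of Assumption 3.2 with $K=2$, $\mu=h_v$ and $\sigma=B=\sum_j\tau_j\|v_j\|=1$ on which it has $\mathcal E\ge1/3-o_P(1)$ for every $\lambda$. There are also instances of Assumption 3.1 with $K=\sigma=1$ and $v=0$ optimal on which, with probability tending to one, it has constant excess risk for every $\lambda\le1$.*

*(b) The exponent $1/2$ is tight. There are instances of Assumption 3.2 with $\mu=h_v$, $K=\sigma=B=\lambda=1$ and $\tau_1^2=2$ on which, w.p. at least $1/2-o(1)$, every equilibrium has $\mathcal E\ge1/(32\sqrt n)$. On the same instances, (1) achieves $O_P(n^{-3/4})$.*

*(c) Theorem 3.1 has no distribution-free version. There are i.i.d. instances with $K=1$, $\|\psi_1\|\le1$, $y\in\{0,1\}$ and $\lambda=1/2$ on which, w.p. at least $1/2-o(1)$, the equilibrium is unique and its risk exceeds that of some $h_v$ with $B\le1$ by at least $1/36-o(1)$.*

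### 3.3 Equilibria and NAS

Without its quadratic term, Lemma 3.1 uses only convexity of the loss in the prediction. It also applies when the $\psi_j$ are learned networks feeding a gated output layer. For such models we have no bound on $\Delta_j$, although it can be computed from the data.

Proposition 3.1(c) shows what can go wrong. There the features memorize one class and not the other, which reweights the training set in a way that no scalar $t$ can undo. Our analysis also relies on square-root gates and a zero operation. It does not cover softmax-gated deep cells or the successive halving procedure of Khodak et al. (2020).

## 4. Conclusion

In two broad settings, a gated feature map that is stable under its own weights already satisfies an oracle inequality. Splitting the data thus helps even when no challenger is ever retrained. Retraining can still give faster rates, and it protects against uneven memorization. It remains open which non-Gaussian i.i.d. designs satisfy Theorem 3.1, and whether part (b) extends to vanishing $\lambda$.

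## References

F. Bao, G. Wu, C. Li, J. Zhu, and B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.

P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

P. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Annals of Statistics*, 2023.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.

F. El Khoury, E. Pauwels, S. Vaiter, and M. Arbel. On generalization in bilevel least squares with overparameterized neural networks. arXiv:2611.10803, 2026.

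P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 1985.

S. Jenni and P. Favaro. Deep bilevel learning. *ECCV*, 2018.

S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *JMLR*, 2012.

M. Khodak, L. Li, N. Roberts, M.-F. Balcan, and A. Talwalkar. A simple setting for understanding neural architecture search with weight-sharing. *ICML Workshop on Automated Machine Learning*, 2020.

G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 2004.

L. Li, M. Khodak, M.-F. Balcan, and A. Talwalkar. Geometry-aware gradient algorithms for neural architecture search. *ICLR*, 2021.

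H. Liu, K. Simonyan, and Y. Yang. DARTS: Differentiable architecture search. *ICLR*, 2019.

S. Oymak, M. Li, and M. Soltanolkotabi. Generalization guarantees for neural architecture search with train-validation split. *ICML*, 2021.

H. Pham, M. Guan, B. Zoph, Q. Le, and J. Dean. Efficient neural architecture search via parameter sharing. *ICML*, 2018.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.

S. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 1991.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

P. Vicol, J. Lorraine, F. Pedregosa, D. Duvenaud, and R. Grosse. On implicit bias in overparameterized bilevel optimization. *ICML*, 2022.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

M. Zhang, S. Su, S. Pan, X. Chang, E. Abbasnejad, and R. Haffari. iDARTS: Differentiable architecture search with stochastic implicit gradients. *ICML*, 2021.

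## Appendix A. Generalization Results

### A.1 Tools and the Deterministic Inequality

Matrix norms are operator norms unless marked otherwise. We use five known facts.

- **(F1)** (Gordon, 1985, with Gaussian concentration.) Let $Z$ be a standard Gaussian matrix with $r$ rows, and let $H\succeq0$ be fixed. W.p. $1-2e^{-s^2/2}$, the square root of every eigenvalue of $ZHZ^\top$ is within $\|H\|^{1/2}(\sqrt r+1+s)$ of $\sqrt{\operatorname{tr}H}$.
- **(F2)** (Szarek, 1991.) For $k\le n/2$, the $k$ smallest singular values of an $n\times n$ standard Gaussian matrix are at most $Ck/\sqrt n$, w.p. $1-Ce^{-ck^2}$.
- **(F3)** (Hanson–Wright and Bernstein inequalities; Vershynin, 2018.) Let $2\le q\le n$. For $z\sim\mathcal N(0,I_n)$ and fixed $H$, we have $\|z^\top Hz-\operatorname{tr}H\|_{L^q}\le C\|H\|\sqrt{qn}$. For a standard Gaussian matrix $Z$ with $n$ rows and fixed unit vectors $\omega,\omega'$, we have $\|\omega^\top(Z^\top Z/n-I)\omega'\|_{L^q}\le C\sqrt{q/n}$.
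- **(F4)** Let $q\ge2$, and suppose $\|\langle\omega,x\rangle\|_{L^q}\le\kappa$ for every fixed unit vector $\omega$. Then for any fixed $A$, the $L^q$ norm of $\|Ax\|$ is at most $\kappa\|A\|_F$. This follows by diagonalizing $A^\top A$ and using the triangle inequality in $L^{q/2}$.
- **(F5)** (Warren, 1968; Goldberg and Jerrum, 1995.) Any $m$ polynomials of degree at most $d$ in $K$ variables realize at most $(Cmd)^K$ sign patterns in $\{-,0,+\}^m$.

**Proof of Lemma 3.1** Expanding the square shows that the left side equals

$$\frac2n\big\langle y'-f_\theta(V),\,h_v(V)-f_\theta(V)\big\rangle=2\sum_j\langle a_j,v_j\rangle-2\langle g(\theta),\theta\rangle .$$

For each $j$ we have $2\langle a_j,v_j\rangle\le\|v_j\|^2/(s_jt)+s_jt\|a_j\|^2$. Expanding $\Delta_j^2$ gives $\|a_j\|^2\le\Delta_j^2+2g_j/t$. Substituting and summing over $j$ proves the claim. ∎

### A.2 Main Result

Under Assumption 3.1 we can write $\psi_j=A_jZ$ and $y=\langle\beta,Z\rangle$, where $Z\sim\mathcal N(0,I_p)$, $\|A_j\|_F\le1$ and $\|\beta\|\le1$. The noise condition provides a unit vector $\omega_0$ with $A_j\omega_0=0$ for all $j$ and $\langle\beta,\omega_0\rangle\ge\sigma$. After padding with unused coordinates, $p\ge2n+1$.

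Let $X,X'\in\mathbb R^{n\times p}$ hold the latent vectors of $T$ and $V$. For a given $\theta$, set

$$M=\sum_j\theta_jA_j^\top A_j,\quad P=(XMX^\top+\lambda I)^{-1},\quad t=\operatorname{tr}P,\quad u=X^\top\alpha,\quad b=Mu,\quad e=\beta-b .$$

Then

$$\alpha=PX\beta,\qquad Xe=\lambda\alpha,\qquad \ell_{\mathcal D}(f_\theta)=\|e\|^2\ge\sigma^2,\qquad u_j=A_ju,\qquad a_j=A_jX'^\top X'e/n .$$

Because $\log 2\le D\le cn$, we may assume that $n$ exceeds any given function of $\sigma$.

The first lemma shows that $u/t$ approximates $e$ when $\|P\|$ is comparable to the average eigenvalue of $P$. Related debiasing formulas appear in Bellec and Zhang (2023). The proof leaves out one predictor, as in El Karoui et al. (2013).

**Lemma A.1** *Fix $\theta$, $L\ge1$, a unit vector $\omega$ and $2\le q\le n$. Let $E$ be the event that $n\|P\|\le Lt$ and $\|X\beta\|^2\le2n$. Then*

$$\Big\|\mathbf 1_E\,\frac{\langle\omega,u/t-e\rangle}{\|e\|}\Big\|_{L^q}\le\frac{CL}\sigma\sqrt{\frac qn}.$$

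**Proof** Let $z=X\omega$ and $X_\perp=X(I-\omega\omega^\top)$, which are independent. Put $m=\omega^\top M\omega$. Let $\zeta=M\omega/m$ if $m>0$, and $\zeta=\omega$ otherwise. Then $\langle\omega,\zeta\rangle=1$, and $\tilde M=M-m\zeta\zeta^\top$ is positive semidefinite with $\tilde M\omega=0$. Hence $\tilde P=(X\tilde MX^\top+\lambda I)^{-1}$ depends only on $X_\perp$.

Since $\langle\omega,b\rangle=m\langle\zeta,u\rangle$, the equation $P^{-1}\alpha=X\beta$ can be rewritten as

$$\alpha=\tilde PX\big(\beta-\langle\omega,b\rangle\zeta\big)=\langle\omega,e\rangle\tilde Pz+\tilde PX_\perp\beta-\langle\omega,b\rangle\tilde PX_\perp\zeta .$$

Let $\Pi$ be the orthogonal projection onto the span of $\tilde PX_\perp\beta$, $\tilde PX_\perp\zeta$ and a top eigenvector of $\tilde P$. Let $H=(I-\Pi)\tilde P$. Both matrices depend only on $X_\perp$, and $(I-\Pi)\alpha=\langle\omega,e\rangle Hz$. Therefore

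$$\langle\omega,u\rangle=z^\top\alpha=z^\top\Pi\alpha+\langle\omega,e\rangle\,z^\top Hz.\tag{3}$$

Let $P_0$ be $\tilde P$ with its top eigenvalue replaced by zero, so that $H=(I-\Pi)P_0$. The matrix $P^{-1}-\tilde P^{-1}$ is positive semidefinite of rank at most one. Eigenvalue interlacing gives $\|P_0\|\le\|P\|$ and $t-\|P\|\le\operatorname{tr}P_0\le t$. As $\Pi$ has rank at most three, we obtain $\|H\|\le\|P\|$ and $|\operatorname{tr}H-t|\le4\|P\|$.

Set $W=|z^\top Hz-\operatorname{tr}H|/\|H\|$. On $E$ we have $\|\alpha\|\le\sqrt{2n}\,\|P\|$, so (3) yields

$$\frac{|\langle\omega,u/t-e\rangle|}{\|e\|}\le\frac Ln\Big(\frac{\sqrt{2n}}\sigma\|\Pi z\|+W+4\Big).$$

Conditionally on $X_\perp$, the $L^q$ norm of $\|\Pi z\|$ is at most $C\sqrt q$. By (F3), that of $W$ is at most $C\sqrt{qn}$. ∎

For small $\lambda$, the event $E$ can fail near the interpolation threshold. The next lemma shows that the risk is then large, which will rule out an equilibrium. We split the spectrum into a head and a tail, in the manner of Bartlett et al. (2020).

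**Lemma A.2** *There are $L,c_0,C_0>0$, depending only on $\sigma$, such that for each fixed $\theta$ and $\lambda>0$, w.p. $1-C_0e^{-c_0n}$ either $\|e\|>3$ or $n\|P\|\le Lt$.*

**Proof** In this proof $c,C$ are absolute constants. Let $k=\lceil\gamma n\rceil$, where $\gamma\le1/32$ will be chosen depending on $\sigma$. Rotate coordinates so that $M=\operatorname{diag}(m_1,\dots,m_p)$ with $m_1\ge\dots\ge m_p=0$ and $\omega_0$ is the last basis vector.

Split the columns as $X=[X_1,X_2,X_3,\xi]$. Here $X_1$ has $n-k$ columns, $X_2$ has $2k$ columns, and $\xi$ is the last column. Parenthesized subscripts denote the corresponding blocks of vectors and of $M$. Define

$$S=\lambda+nm_{n+k}+\sum_{i>n+k}m_i,\qquad J=\lambda I+X_3M_{(3)}X_3^\top .$$

Apply (F1) with $s=\gamma\sqrt n/10$. Apply (F2) to the first $n$ columns of $X$, which include $X_1$. With the stated probability, all of the following hold:

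1. The smallest singular values of $X_1$ and of $[X_1,X_2]$ are at least $\gamma\sqrt n/5$, and $\|X_2\|\le C\sqrt n$.
2. We have $\|J\|\le CS$ and $\lambda_{\min}(J)\ge\lambda+\big(\tfrac12\sum_{i>n+k}m_i-9nm_{n+k}\big)_+$.
3. The $8k$ smallest eigenvalues of $X_1X_1^\top$ are at most $C\gamma^2n$.

Items 1 and 2 give

$$\lambda_{\min}(P^{-1})\ge\gamma^2nm_{n+k}/25+\lambda_{\min}(J)\ge c\gamma^2S .$$

*Case 1: $S\ge\gamma^2nm_{n-k}$.* On the $k$-dimensional space $\ker X_1^\top$, the Rayleigh quotient of $P^{-1}$ is at most $Cnm_{n-k}+CS\le 2CS/\gamma^2$. So $P$ has at least $k$ eigenvalues of size at least $c\gamma^2/S$. Thus $t\ge c\gamma^5n\|P\|$ for an absolute $c$, and we take $L=1/(c\gamma^5)$.

*Case 2: $S<\gamma^2nm_{n-k}$.* Suppose that $\|e\|\le3$, so that $\|b\|\le4$. Then

$$\|X_1^\top\alpha\|=\|M_{(1)}^{-1}b_{(1)}\|\le4/m_{n-k}.$$

Write $\alpha=\alpha_0+\alpha_1$, with $\alpha_0\in\ker X_1^\top$ and $\alpha_1$ in the range of $X_1$. Items 1 and 2 give

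$$\|J\alpha_1\|\le\frac{CS}{\gamma\sqrt n\,m_{n-k}}\le C\gamma\sqrt n .$$

The identity $Xe=\lambda\alpha$ rearranges to

$$\beta_p\,\xi=-X_1e_{(1)}+J\alpha_1+\big(J\alpha_0-X_2e_{(2)}-X_3\beta_{(3)}\big).\tag{4}$$

The bracket lies in the subspace

$$U=J\ker X_1^\top+\operatorname{range}X_2+\operatorname{span}(X_3\beta_{(3)}),$$

which has dimension at most $3k+1$. Intersect $U^\perp$ with the span of the bottom $8k$ eigenvectors of $X_1X_1^\top$, and let $Q$ project onto the intersection. Then $Q$ has rank at least $4k$ and is independent of $\xi$. Hence $\|Q\xi\|\ge\sqrt k\ge\sqrt{\gamma n}$ w.p. $1-e^{-ck}$.

On the other hand, applying $Q$ to (4) and using item 3 gives $\sigma\|Q\xi\|\le C\gamma\sqrt n$. This is a contradiction when $\gamma<(\sigma/C)^2$. So in this case $\|e\|>3$. ∎

From now on constants may depend on $\sigma$. Put $\varepsilon=\sqrt{D/n}$.

**Lemma A.3** *Under the hypotheses of Theorem 3.1, w.p. $1-\delta$ we have $\ell_V(0)\le2$ and $\ell_V(h_v)\le(1+C\varepsilon)\ell_{\mathcal D}(h_v)$, and the following hold for all $\theta\in\Theta$:*

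1. *$n/(\lambda+2)\le t\le n/\lambda$.*
2. *$|\ell_V(f_\theta)-\|e\|^2|\le C\varepsilon\|e\|^2$.*
3. *If $\|e\|\le2$ or $\lambda\ge1/2$, then $\max_j\|a_j-u_j/t\|\le C\varepsilon\|e\|$.*

**Proof** The bound on $\ell_V(h_v)$ follows from (F3) and Markov's inequality. By Bernstein's inequality, outside an event of probability $(2K+2)e^{-\Omega(n)}$,

$$\|y\|^2,\ \|y'\|^2,\ \|\Psi_j\|_F^2,\ \|\Psi_j'\|_F^2\le2n\quad\text{for all }j.\tag{5}$$

We work on this event. Then $t\ge n^2/\operatorname{tr}P^{-1}\ge n/(\lambda+2)$, and $\|P\|\le1/\lambda$. This proves item 1. It also shows that $n\|P\|\le5t$ when $\lambda\ge1/2$.

Next we discretize. We have $\|\partial P/\partial\theta_j\|\le2n/\lambda^2$, and $t\ge1/3$ because $\lambda\le n$. Also

$$u_j=\Psi_j^\top Py,\qquad b=\sum_j\theta_jA_j^\top u_j,\qquad f_\theta(V)=\sum_j\theta_j\Psi_j'u_j .$$

It follows that $e$, $a_j$, $u_j/t$ and $\ell_V(f_\theta)$ are $(n+1/\lambda)^{C}$-Lipschitz in $\theta$ for the $\ell_1$ norm. So there is a deterministic net of $\Theta$, of size at most $e^{C_1D}$, such that moving to the nearest net point changes each of these quantities by at most $\sigma^2/n$.

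Fix a net point and let $q=C_2D$, which is at most $n$ when $c$ is small. Decompose

$$a_j-u_j/t=A_j(X'^\top X'/n-I)e+A_j(e-u/t).$$

Condition on $X$. By (F3), (F4) and Markov's inequality, the first term has norm at most $C\varepsilon\|e\|$ except with probability $e^{-q}$. Item 2 follows in the same way, taking $\omega=\omega'=e/\|e\|$ in (F3).

Take $L\ge5$ at least as large as in Lemma A.2. By Lemma A.1 and (F4), the probability that $E$ holds while the second term has norm above $C\varepsilon\|e\|$ is at most $e^{-q}$. The event $E$ holds whenever $\lambda\ge1/2$. By Lemma A.2, it also holds whenever $\|e\|\le3$, except with probability $C_0e^{-c_0n}$.

Take a union bound over $j$ and the net. With $C_2$ large and then $c$ small, the total failure probability is at most $\delta$. Finally, if $\|e\|\le2$ at $\theta$, then $\|e\|\le3$ at the nearest net point. Since $\|e\|\ge\sigma$, the discretization errors are absorbed into $C$. ∎

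**Proof of Theorem 3.1** Let $c_1$ be a small constant. If $\ell_{\mathcal D}(h_v)>1$ or $B\varepsilon>c_1$, the claim follows from the case $v=0$, because $\ell_{\mathcal D}(0)\le1$. So assume that neither holds, and work on the event of Lemma A.3.

We apply Lemma 3.1 with $t=\operatorname{tr}P$ and $s_j=\kappa\|v_j\|/B$, where $\kappa\in(0,1]$. This gives

$$\ell_V(f_\theta)\le\ell_V(h_v)+2\langle g(\theta),s-\theta\rangle+\frac{B^2}{\kappa t}+\kappa t\max_j\Delta_j^2.\tag{6}$$

When $B=0$ we take $s=0$, and the last two terms are absent.

(a) Let $\theta$ be an equilibrium, so that the inner product in (6) is nonpositive. Using (6) with the zero comparator gives $\ell_V(f_\theta)\le\ell_V(0)\le2$. Item 2 of Lemma A.3 then gives $\|e\|\le2$, and item 3 gives $\Delta_j\le C\varepsilon$.

Choose $\kappa=\min\{1,B/(t\varepsilon)\}$. The last two terms of (6) are at most

$$B^2/t+CB\varepsilon\le(\lambda+2)B^2/n+CB\varepsilon .$$

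We have $B^2/n\le(B\varepsilon)^2\le B\varepsilon$. Converting validation losses to population losses costs a further $C\varepsilon$, which proves (a).

(b) Now $n/(5\lambda)\le t\le n/\lambda$, and item 3 holds for all $\theta$. Choose $\kappa=\min\{1,\lambda B/(n\varepsilon)\}$, so that $s$ does not depend on $\theta$. The last two terms of (6) are at most

$$5\lambda B^2/n+5B\varepsilon+CB\varepsilon\,\ell_{\mathcal D}(f_\theta).$$

Averaging over the sequence and using item 2,

$$\big(1-C(1+B)\varepsilon\big)\frac1N\sum_i\ell_{\mathcal D}(f_{\theta^i})\le\ell_{\mathcal D}(h_v)+C\varepsilon+2\rho+\frac{5\lambda B^2}n+5B\varepsilon .$$

For small $c$ and $c_1$, the factor on the left is at least $1/2$. Dividing by it and using $\ell_{\mathcal D}(h_v)\le1$ proves (b). ∎

### A.3 Repeated Inputs and Algorithm 1

**Proof of Theorem 3.2** Take $t=n/\lambda$. Since $\lambda\alpha=y-f_\theta$ and $\Psi_j'=\Psi_j$, we get $\Delta_j=\|\Psi_j^\top(\xi-\xi')\|/n$ for every $\theta$. Set $s_j=\|v_j\|/(B+t\Delta_j)$. This defines a point of $\Theta$ that does not depend on $\theta$. The sum in Lemma 3.1 is then at most $\lambda B^2/n+2\sum_j\|v_j\|\Delta_j$.

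Let $Y$ be the supremum of $|\langle\xi',f_\theta-h_v\rangle|/\|f_\theta-h_v\|$ over $\theta$. Then

$$\begin{aligned}\mathcal E(f_\theta)-\mathcal E(h_v)&=\ell_V(f_\theta)-\ell_V(h_v)+\tfrac2n\langle\xi',f_\theta-h_v\rangle\\&\le\ell_V(f_\theta)-\ell_V(h_v)+\|f_\theta-h_v\|_V^2+Y^2/n .\end{aligned}$$

Applying Lemma 3.1 and averaging over the sequence,

$$\frac1N\sum_i\mathcal E(f_{\theta^i})\le\mathcal E(h_v)+2\rho+\frac{\lambda B^2}n+2\sum_j\|v_j\|\Delta_j+\frac{Y^2}n .$$

By (F4), $\|\Delta_j\|_{L^q}\le C\sigma\tau_j\sqrt{q/n}$ for $q\ge2$. The triangle inequality and Markov's inequality then bound $\sum_j\|v_j\|\Delta_j$ as required, w.p. $1-\delta/2$.

To bound $Y$ we cover the trained models, following the version entropy argument of Khodak et al. (2020). Condition on $y$. Since $f_\theta=y-\lambda(G_\theta+\lambda I)^{-1}y$, the vector

$$F(\theta)=\det(G_\theta+\lambda I)\,(f_\theta-h_v)$$

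has entries that are polynomials in $\theta$ of degree at most $n$. Consider the polynomials $F_i$ and $F_i^2-(l/n)^2\|F\|^2$ for $1\le i,l\le n$. By (F5) they realize at most $(Cn^3)^K$ sign patterns.

Within one pattern, the unit vectors $F/\|F\|$ differ by at most $1/n$ in each coordinate. Their inner products with $\xi'$ therefore differ by at most $\|\xi'\|/\sqrt n$. Apply a sub-Gaussian union bound to one representative of each pattern, and apply (F4) to $\|\xi'\|$. W.p. $1-\delta/2$ this gives $Y^2\le C\sigma^2(K\log(2n)+\log(2/\delta))$. ∎

**Proof of Corollary 3.1** We have $\|\Psi_j'u_j\|\le r$ and $\|f_\theta(V)\|\le r$, so $|g_j|\le\Gamma$. Algorithm 1 runs exponential weights on $K+1$ experts with gains $(0,g_1,\dots,g_K)$. Its average regret is at most $\log(K+1)/(\eta N)+\eta\Gamma^2/2=\rho$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By convexity, the risk of the averaged predictor is at most the average risk. Finally, (5) and $\lambda\ge1/2$ give $\Gamma=O(n^2)$. ∎

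## Appendix B. Separation Details

This section proves Proposition 3.1. Label noise in B.1 and B.2 is standard Gaussian.

### B.1 Single-Level Optimization

Under Assumption 3.2, let $\mu=\mathbf 1$ and $\psi_1\equiv1$, and let $\psi_2(x_i)$ be $n$ times the $i$th basis vector. Put $\tilde y=(y+y')/2$. After minimizing over $w$, the single-level objective equals

$$\lambda\,\tilde y^\top\big(G_\theta+\tfrac\lambda2I\big)^{-1}\tilde y$$

plus a constant. We have $G_\theta\prec n^2I=G_{(0,1)}$ for every $\theta\ne(0,1)$. So the minimizer is $(0,1)$, and the predictor is a multiple of $\tilde y$. Whatever the value of $\lambda$, its error is at least

$$1-\frac{\langle\tilde y,\mathbf 1\rangle^2}{n\|\tilde y\|^2},$$

which tends to $1/3$ in probability.

Under Assumption 3.1, let $\psi_1\sim\mathcal N(0,I_n/n)$ and let $y$ be pure noise. The optimized objective is almost surely strictly decreasing in $\theta$, so $\theta=1$. Let $X\in\mathbb R^{2n\times n}$ be the pooled latent matrix and $y$ the pooled labels. The excess risk is $\|(X^\top X+n\lambda I)^{-1}X^\top y\|^2$.

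With probability tending to one, (F1) places the singular values of $X$ in $[0.4\sqrt n,\,2.5\sqrt n]$, and the projection of $y$ onto the range of $X$ has norm at least $\sqrt n/2$. The excess risk is then at least an absolute constant for all $\lambda\le1$. ∎

### B.2 Tightness of the Rate

Let $n$ be a perfect square and $\mu=\mathbf 1$. Let $\Pi$ be an orthogonal projection of rank $\sqrt n$ with $\Pi\mathbf 1=0$, and take $\Psi_1=[\mathbf 1,\ n^{1/4}\Pi]$. Write $\bar y,\bar y'$ for the label means, and put $A=1/(1+\theta n)$ and $H=1/(1+\theta\sqrt n)$. Then

$$f_\theta=(1-A)\bar y\,\mathbf 1+(1-H)\Pi\xi,$$

$$n\,g(\theta)=n^2A\bar y\,(\bar y'-\bar y+A\bar y)+\sqrt n\,H\big(\langle\Pi\xi,\xi'\rangle-(1-H)\|\Pi\xi\|^2\big).$$

With probability tending to $1/2$, we have

$$\bar y'\ge\bar y\ge1/\sqrt2,\qquad \sqrt n/2\le\|\Pi\xi\|^2\le2\sqrt n,\qquad|\langle\Pi\xi,\xi'\rangle|\le\sqrt n .$$

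On this event $n\,g(\theta)\ge n^2A^2/2-3n$. For large $n$ this is positive whenever $\theta\le1/(3\sqrt n)$, so no such $\theta$ is an equilibrium. Every equilibrium therefore has $1-H\ge1/4$, and hence $\mathcal E\ge1/(32\sqrt n)$.

In contrast, $\theta_0=n^{-5/8}$ gives $\mathcal E(f_{\theta_0})=O_P(n^{-3/4})$. All the vectors $f_\theta$, and $\mu$, lie in the plane spanned by $\mathbf 1$ and $\Pi\xi$. Let $Q$ project onto this plane. By the triangle inequality, a solution $\hat f$ of (1) satisfies

$$\|\hat f-\mu\|\le\|f_{\theta_0}-\mu\|+2\|Q\xi'\| .$$

Since $Q$ is independent of $\xi'$, we have $\|Q\xi'\|=O_P(1)$. Thus $\mathcal E(\hat f)=O_P(n^{-3/4})$. ∎

### B.3 Uneven Memorization

With probability $1/2$ let $(x,y)=(0,0)$. Otherwise let $y=1$ and let $x$ be uniform on $\{1,\dots,n^3\}$. Using orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$, set

$$\psi_1(0)=\mathbf e_0/\sqrt2,\qquad\psi_1(x)=(\mathbf e_0+\mathbf e_x)/\sqrt2\quad(x\ne0).$$

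The vector $v=\mathbf e_0/\sqrt2$ predicts $1/2$ everywhere and has risk $1/4$.

With probability $1-O(1/n)$, no nonzero input occurs twice in $T\cup V$. In that case $G_\theta=\frac\theta2(\mathbf 1\mathbf 1^\top+\operatorname{diag}y)$. At $0$ and at every input outside $T$, the prediction is the same number $z_\theta=\frac\theta2\sum_i\alpha_i$.

The ridge equations give $\alpha_i=2(1-z_\theta)/(1+\theta)$ when $y_i=1$, and $\alpha_i=-2z_\theta$ when $y_i=0$. Solving for $z_\theta$,

$$\frac{z_\theta}\theta=\frac{n\bar y}{1+\theta+\theta n\big(1+\theta(1-\bar y)\big)},\qquad g(\theta)=(\bar y'-z_\theta)\,\frac{z_\theta}\theta,$$

with $z_\theta/\theta$ extended continuously to $\theta=0$.

By symmetry, $\bar y'\ge\bar y>0$ with probability at least $1/2-o(1)$. On this event $z_\theta<\bar y\le\bar y'$, so $g>0$ on $[0,1]$ and the only equilibrium is $\theta=1$. Since $z_1\to1/3$ in probability, its risk is at least $5/18-o(1)=1/4+1/36-o(1)$. ∎
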